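# Many Small Sellers in Linear Fisher Markets: Revenue, Misallocation and Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Tang showed that personalized prices and priorities can destabilize a linear Fisher market with two sellers. We ask what these instruments do when every seller is small. We fix finitely many buyers with positive valuations, break ties by strict orders, and study mixed approximate equilibria as market shares and the approximation error vanish.

Revenues always converge to their competitive values, but allocations need not. Suppose that prices are uniform, or that priorities follow prices. With known budgets, the limit allocations are exactly those that clear the market and are affordable at competitive prices, so buyers can lose almost all of their welfare. A common budget shock that vanishes more slowly than the market shares restores a constant guarantee. The tight constant is $1/2$ under uniform prices, and $2\sqrt2-2\approx0.828$ under personalized prices with priorities that follow them. In this limit, allowing personalized prices improves the worst case for buyers.

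## 1 Introduction

Competitive equilibrium is usually justified by the smallness of traders. Li and Tang [13] studied linear Fisher markets whose sellers are not small. In their model, each seller posts prices and a priority order over buyers for each of its items, and trade follows a stable allocation. Without personalization, the competitive outcome is an equilibrium in a maximin sense. With personalized prices, they exhibit a duopoly with no pure equilibrium. In a price-matching variant, they also vary the ownership of one fixed market between two sellers.

These results suggest keeping the buyers and goods fixed and spreading ownership over more and more sellers. Does the competitive equilibrium come back, and if not, is personalization to blame?

For a single good, the large-market limit of price competition is classical (Allen and Hellwig [1], Dixon [8]). There the rationing rule is part of the model. Here there are many goods, and the sellers choose the rationing themselves. Recent work on pricing games with budgets has pursued other questions: Chaudhury et al. [5] treat non-rivalrous goods, and Chaudhury et al. [4] restore existence by letting rivals respond to deviations. We know of no earlier large-market result for the model of [13].

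### 1.1 Markets with Many Small Sellers

Existing large-market results suggest that efficiency should return. Cole and Tao [6] prove this for Fisher markets with small strategic buyers. For auctions, Swinkels [16], Feldman et al. [9] and Cole and Tao [6] obtain it from a little aggregate uncertainty. In a quantity-setting game among the sellers of a Fisher market, the loss in Nash welfare vanishes with the degree of monopolization [14].

Posted prices behave differently, because they can be right while the goods go to the wrong buyers. Misallocation through rationing is familiar from price controls [10]. Prices posted before a demand shock become dispersed (Prescott [15]), and can be inefficient even in the competitive limit (de Meza and Reito [7]). We determine how much misallocation competition among small sellers can sustain.

### 1.2 Our Results

Throughout, valuations are positive, ties are broken by strict orders, and the selection among stable allocations is arbitrary. We consider approximate equilibria, and our guarantees cover mixed ones.

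**Revenues and prices.** Under arbitrary personalization, revenues approach their competitive values and the market nearly clears. If prices are uniform or priorities follow prices, transaction prices also converge. The rate does not depend on the valuations or the number of goods (Theorem 1).

**Known budgets.** Consider any market-clearing allocation that is affordable at competitive prices. Once sellers are small and their holdings are suitably cut into items, a pure approximate equilibrium has a *unique* stable allocation, and it is close to the given one (Theorem 2). If prices are uniform or priorities follow prices, there are no other limits.

**Uncertain budgets.** Under the same condition on strategies, a small common budget shock that is large relative to each seller gives a constant welfare guarantee (Theorems 3 and 4). The table gives the exact worst-case ratio of limit welfare to competitive welfare, over all markets.

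| | known budgets | slightly uncertain budgets |
|---|---|---|
| uniform prices, arbitrary priorities | $0$ | $1/2$ |
| personalized prices, natural priorities | $0$ | $2\sqrt2-2$ |

The improvement in the last entry comes from fallback offers. A seller can ask a high price from a buyer who might turn out to be rationed, while offering the same item cheaply to another buyer. This is profitable unless severe rationing is rare.

### 1.3 Techniques and Structures

We describe stable allocations by cutoffs, as Azevedo and Leshno [3] do for matching, and use a monetary form of the law of aggregate demand of Hatfield and Milgrom [11].

A small seller can move the cutoffs a long way, so it need not be a price taker. Theorem 1 therefore uses a deviation that simulates the market and prices just below the cutoffs that survive a small budget cut.

Theorem 2 exploits the same sensitivity. That a slight imbalance can determine the stable outcome is known from Ashlagi et al. [2], and that exact observability makes small agents non-negligible is known from Levine and Pesendorfer [12].

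Averaging over a shock, as in [16, 9, 6], restores price taking. Theorem 4 then decomposes the misallocated goods into cycles and bounds the loss on each. Our tight examples use Prescott's price schedule [15].

## 2 Preliminaries

A **base market** is a linear Fisher market with $n\ge2$ buyers, budgets $B_i>0$ summing to $1$, and finitely many goods $g$ in unit supply with values $v_{ig}>0$. Let $\beta=\min_iB_i$ and $B(H)=\sum_{i\in H}B_i$.

Fix a competitive equilibrium $(p^*,x^*)$. The equilibrium allocations form a convex set, and we take $x^*$ of maximal support. Scale each buyer's values so that $a_{ig}=v_{ig}/p^*_g$ has maximum $1$ over $g$. Then $x^*_{ig}>0$ implies $a_{ig}=1$, and buyer $i$ has competitive utility $B_i$.

The **welfare** of an allocation $X$ of goods is
$$W=\sum_{i,g}v_{ig}X_{ig}\le1.$$
It is the budget-weighted average of the ratios of utility to competitive utility, which is the scaling of [6].

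The goods are cut into finitely many **items**, each owned by a seller. An item $j$ that is a fraction $\omega_j$ of good $g$ has $v_{ij}=\omega_jv_{ig}$, $p_j^*=\omega_jp_g^*$ and $x^*_{ij}=x^*_{ig}$. Seller $k$ owns the set $J_k$ and has **share** $w_k=\sum_{j\in J_k}p_j^*$. Let $\delta=\max_kw_k$. An allocation $x$ of items induces an allocation $X$ of goods.

A strategy assigns to each owned item $j$ prices $p_{ij}>0$ and a strict priority order $>_j$ on buyers. It is **natural** if $i>_jh$ implies $p_{ij}\ge p_{hj}$. We consider three nested regimes.

- In the **uniform regime**, each item has one price for all buyers and any priority.
- In the **natural regime**, all natural strategies are allowed.
- In the **unrestricted regime**, all strategies are allowed.

After the sellers move, budgets become $tB_i$, where $t$ is uniform on $[1,1+\sigma]$ and $0\le\sigma\le1$. Budgets are known if $\sigma=0$, as in [13].

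The **rate** of an offer is $c_{ij}=p_{ij}/v_{ij}$, the inverse of its bang-per-buck. Its **markup** is $p_{ij}/p_j^*$, which is at most its rate. Each buyer prefers lower rates and breaks ties by a fixed order on items.

A budget-feasible allocation is **stable** if the following holds. Whenever buyer $i$ has money left or holds an item it ranks below $j$, item $j$ is sold out to $i$ and buyers of higher priority. Stable allocations exist by [13, Theorem 1], applied after perturbing the values to realize the tie-breaking. A **selection rule** is any measurable choice of a stable allocation for each profile and each $t$. Let $R_k$ be the resulting revenue of seller $k$.

**Definition 1.** An **$\varepsilon$-equilibrium** of a regime is a profile of independent mixed strategies in which no seller $k$ can raise its expected revenue by more than $\varepsilon w_k$.

A **large-market sequence** keeps the base market and the regime fixed. It consists of itemizations, ownerships, tie-breaking orders, selection rules, shock sizes and $\varepsilon$-equilibria with $\delta,\sigma,\varepsilon\to0$. It has **uncertain budgets** if $\sigma>0$ and $\delta/\sigma\to0$.

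## 3 Cutoffs and Stability

A **cutoff** of buyer $i$ is either $\infty$ or a triple $(r,j_0,f)$ with $r>0$, $j_0$ an item and $f\in(0,1]$. Its rate is $\infty$ or $r$, respectively. Cutoffs are ordered lexicographically, using $i$'s tie-breaking order, with $\infty$ on top.

At cutoff $(r,j_0,f)$, the buyer's demand $d_{ij}$ is $1$, $f$ or $0$ according as $(c_{ij},j)$ is below, equal to or above $(r,j_0)$. At $\infty$ it demands everything. We write $[z]$ for the largest cutoff of rate $z$, which demands exactly the offers of rate at most $z$.

Given a vector $\tau$ of cutoffs, fill the demands in priority order:
$$y_{ij}(\tau)=\min\Big\{d_{ij},\ \Big(1-\sum_{h>_ji}d_{hj}\Big)^+\Big\},\qquad S_i(\tau)=\sum_jp_{ij}y_{ij}(\tau).$$
Write $S_H=\sum_{i\in H}S_i$, and use the superscript $-k$ to omit the items of seller $k$. Both $S_i$ and $S_i^{-k}$ are nondecreasing in $\tau_i$ and nonincreasing in the other cutoffs. The sold fraction of each item is nondecreasing in $\tau$.

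The cutoffs of a stable allocation $x$ are defined as follows. If $i$ has money left, $\tau_i=\infty$. Otherwise $\tau_i=(c_{ij},j,x_{ij})$, where $j$ is the worst item that $i$ holds. We write $\pi_i$ for the rate of $\tau_i$. Buyer $i$ has utility at least $B_i/\pi_i$.

**Lemma 1.** *(a) A stable allocation with cutoffs $\tau$ equals $y(\tau)$.*

*(b) Let $\tau,\tau'$ be any cutoff vectors and $H=\{i:\tau_i>\tau_i'\}$. If all strategies are natural, then $S_H(\tau)\ge S_H(\tau')$. If all strategies except that of $k$ are natural, the same holds for $S^{-k}$.*

*Proof.* (a) We have $x_{ij}\le d_{ij}$. If the inequality is strict, stability says that $j$ is sold out to $i$ and buyers of higher priority. These two facts determine $x=y(\tau)$.

(b) For $u\in(0,1]$, the $u$-th part of item $j$ goes to the first buyer in priority order at which cumulative demand reaches $u$. Let $P_j(u)$ be the price paid for it, or $0$ if it is unsold. Under a natural strategy, $P_j(u)$ is nondecreasing in the cutoffs.

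Raising $\tau'$ to $\tau\vee\tau'$ changes only the cutoffs in $H$. Total spending weakly rises and spending outside $H$ weakly falls, so spending in $H$ weakly rises. Lowering $\tau\vee\tau'$ to $\tau$ changes only cutoffs outside $H$, which again weakly raises spending in $H$. ∎

**Lemma 2 (Bracketing).** *Let $\tau$ be the cutoffs of a stable allocation at shock $t$.*

*(a) If all strategies are natural and $S_i(\tau')<tB_i$ for all $i$, then $\tau\ge\tau'$.*

*(b) If all strategies except that of $k$ are natural and $S_i^{-k}(\tau')>tB_i$ for all $i$, then $\tau\le\tau'$.*

*Proof.* In (a), suppose that $H=\{i:\tau_i'>\tau_i\}$ is nonempty. Its buyers have finite cutoffs, so $tB(H)=S_H(\tau)\le S_H(\tau')<tB(H)$, a contradiction. In (b), a nonempty $H=\{i:\tau_i>\tau_i'\}$ gives $tB(H)\ge S_H^{-k}(\tau)\ge S_H^{-k}(\tau')>tB(H)$. ∎

As a first application, a little spare capacity supports a nearly efficient approximate equilibrium, in the spirit of Dixon [8]. Thus every base market has large-market sequences of the kinds we study.

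**Proposition 1.** *Suppose that $\rho=\sigma+3\delta/\beta<1$. After subdividing the items, there is a pure profile of uniform prices that is a $3\rho$-equilibrium of all three regimes and has $W\ge1/(1+2\rho)$.*

*Proof.* Cut each item according to $x^*$, and give buyer $i$ top priority on its part. Sell a fraction $1-\rho$ of that part at markup $1+\rho$ and the rest at markup $1+2\rho$.

At the common cutoff $[1+\rho]$, buyer $i$ spends $(1-\rho^2)B_i$. By Lemma 2(a), all the cheaper items sell, so $R_k\ge(1-\rho^2)w_k$.

At the common cutoff $[1+2\rho]$, we have $S_i^{-k}\ge(1+\rho)(B_i-\delta)>(1+\sigma)B_i$. By Lemma 2(b), no rate paid exceeds $1+2\rho$, and all budgets are spent, whatever $k$ does. This bounds both the revenue of a deviation and the welfare. ∎

## 4 Revenues and Prices

Define
$$\eta=\varepsilon+\sigma+\frac1\beta\sqrt{n\delta\ln(3/\delta)}.$$

**Theorem 1 (Competitive revenues).** *In every $\varepsilon$-equilibrium of each regime, the following hold with absolute implied constants.*

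1. *$\sum_k|\mathbb ER_k-w_k|=O(\sqrt\eta)$.*
2. *$\mathbb E\sum_jp_j^*\big(1-\sum_ix_{ij}\big)=O(\eta)$ and $\mathbb E\sum_iB_i(1-\pi_i)^+=O(\sqrt\eta)$.*
3. *In the uniform and natural regimes, both $\mathbb E\sum_{i,j}x_{ij}|p_{ij}-p_j^*|$ and $\mathbb E\sum_i|p^*\cdot X_i-B_i|$ are $O(\sqrt\eta)$.*

The proof is given in Appendix A. In the uniform and natural regimes, an observer of revenues, sales and transaction prices would see an almost perfectly competitive market. The theorem does not say that buyers receive goods they like.

## 5 Markets with Known Budgets

Let
$$\mathcal X=\Big\{X\ge0:\ \sum_iX_{ig}=1\ \ \forall g,\quad p^*\cdot X_i=B_i\ \ \forall i\Big\}.$$

**Theorem 2 (Every affordable allocation is sustainable).** *Let $\sigma=0$. Every base market has constants $C,\delta_0>0$ with the following property. For any $X\in\mathcal X$ and any ownership with $\delta\le\delta_0$, the items can be subdivided and given uniform prices and priorities so that, under any tie-breaking:*

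1. *the stable allocation is unique, and the induced allocation of goods is within $C\delta$ of $X$ in every entry;*
2. *each seller $k$ earns at least $(1-\delta)w_k$;*
3. *after any unrestricted deviation, $k$ earns at most $(1+C\delta)w_k$ in every stable allocation.*

The proof is given in Appendix B. The total asking price is slightly below the total budget. The surplus money passes from buyer to buyer and pushes each onto the items where it has top priority, and these items form $X$. A small stock of discounted items protects the profile. If a deviator makes one buyer pay a high rate, that buyer takes discounted items from the others, and all rivals still sell out.

**Corollary 2.1.** *In the uniform and natural regimes with $\sigma=0$, the limits of $\mathbb EX$ along large-market sequences are exactly the points of $\mathcal X$.*

*Proof.* Theorem 1 places every limit in $\mathcal X$. Theorem 2 gives $O(\delta)$-equilibria of both regimes that approach any point of $\mathcal X$. ∎

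**Example 1.** Take two buyers with budgets $1/2$ and the following values, where $0<\theta<1$.

| | good 1 | good 2 |
|---|---|---|
| buyer 1 | $1/2$ | $\theta/2$ |
| buyer 2 | $\theta/2$ | $1/2$ |

Both competitive prices are $1/2$. Giving each buyer the wrong good is a point of $\mathcal X$ with welfare $\theta$, which can be arbitrarily small. For $\theta=1/2$ this is, up to scaling and relabeling, the market of [13, Theorem 7].

## 6 Markets with Uncertain Budgets

Theorem 2 needs supply and budgets to be finely balanced. A shock removes this balance and lets each seller treat the distribution of cutoffs as given. Missing proofs of this section are in Appendix C.

**Lemma 3 (Price taking).** *Let $\sigma>0$ and $\lambda=\delta/(\beta\sigma)$. Consider an $\varepsilon$-equilibrium of the uniform or natural regime, with random cutoff rates $\pi$. Let $q_{ij}\le Zp_j^*$ be any prices allowed in that regime, and set*
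$$M_j=\max\{q_{ij}:q_{ij}<\pi_iv_{ij}\},$$
*with $\max\emptyset=0$. Then $\sum_j\mathbb EM_j\le1+\sigma+\varepsilon+Z^2\lambda$.*

*Proof.* Let $k$ deviate to $q$ with natural priorities, and put $\Delta=Z\delta/\beta$. Fix the realized profile and $t\le1+\sigma-\Delta$. Let $\tau$ be the cutoffs without the deviation at shock $t$. Let $\tau'$ and $R_k'$ be the cutoffs and revenue with the deviation at shock $t+\Delta$.

If $H=\{i:\tau_i>\tau_i'\}$ is nonempty, Lemma 1(b) gives
$$tB(H)\ge S_H^{-k}(\tau)\ge S_H^{-k}(\tau')\ge(t+\Delta)B(H)-R_k'.$$
Hence $R_k'\ge\Delta\beta\ge Zw_k$.

If $H$ is empty, every offer with $q_{ij}<\pi_iv_{ij}$ is demanded in full after the deviation. Item $j$ then sells out at prices of at least $q_{ij}$.

In both cases $R_k'\ge\sum_{j\in J_k}M_j$. The excluded values of $t$ have probability at most $\Delta/\sigma$, so
$$\mathbb ER_k+\varepsilon w_k\ \ge\ \sum_{j\in J_k}\mathbb EM_j-Zw_k\Delta/\sigma .$$
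Sum over $k$ and use $\sum_kR_k\le1+\sigma$. ∎

### 6.1 Uniform Prices

**Theorem 3.** *Suppose that $\sigma>0$ and $\lambda=\delta/(\beta\sigma)\le1$. Every $\varepsilon$-equilibrium of the uniform or natural regime satisfies*
$$\mathbb EW\ \ge\ \frac12-\frac{\sigma+\varepsilon}2-\lambda\ln\frac e\lambda .$$
*For every $n\ge2$, some base market has a large-market sequence in the uniform regime, with uncertain budgets, such that $\limsup\mathbb EW\le\frac12+\frac1{2n}$.*

*Proof of the guarantee.* For $\alpha\in(0,1)$, apply Lemma 3 with $q_{ij}=p_j^*/\alpha$. Since $x_{ij}^*>0$ implies $v_{ij}=p_j^*$, we have $M_j\ge(p_j^*/\alpha)\sum_ix_{ij}^*\mathbf 1[\pi_i>1/\alpha]$. Therefore
$$\sum_iB_i\Pr[\pi_i>1/\alpha]\le\alpha(1+\sigma+\varepsilon)+\min\{1,\lambda/\alpha\}.$$
On the other hand,
$$W\ge\sum_iB_i\min\{1,1/\pi_i\}=\int_0^1\sum_iB_i\mathbf 1[\pi_i\le1/\alpha]\,d\alpha .$$
Taking expectations and integrating gives the bound. ∎

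### 6.2 Personalized Prices

**Theorem 4.** *Every large-market sequence in the natural regime with uncertain budgets satisfies*
$$\liminf\mathbb EW\ge2\sqrt2-2 .$$
*Equality holds for some such sequence in Example 1 with $\theta=\sqrt2-1$.*

*Proof of the guarantee.* Pass to a subsequence along which $\mathbb EW$ tends to its lower limit and $(\pi,X)$ converges in law, with $\pi\in[0,\infty]^n$. From now on $(\pi,X)$ denotes the limit.

**Properties of the limit.** Theorem 1 gives $X\in\mathcal X$ and $\pi_i\ge1$ almost surely. A buyer $h$ pays at most $\pi_hv_{hj}$ for item $j$, so before the limit,
$$\sum_{h,g}p_g^*X_{hg}(1-\pi_ha_{hg})^+\le\sum_{h,j}x_{hj}(p_j^*-p_{hj})^+ .$$
The left side is bounded and continuous in $(\pi,X)$, and the right side has vanishing expectation. Hence, almost surely,
$$X_{hg}>0\ \Longrightarrow\ \pi_ha_{hg}\ge1.\tag{1}$$

Next, fix a good $g$ and markups $q_1,\dots,q_n>0$. Apply Lemma 3 with these markups on $g$ and a common markup $q_0<1$ on all other goods. The quantities $M_j$ are bounded and lower semicontinuous in $\pi$, and $\pi\ge1$ in the limit. So
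$$p_g^*\,\mathbb E\max\{q_i:q_i<\pi_ia_{ig}\}+q_0(1-p_g^*)\le1 .$$
Let $q_0\uparrow1$. Then apply the result to $cq$ and let $c\uparrow1$. This yields
$$\mathbb E\max\{q_i:q_i\le\pi_ia_{ig}\}\le1.\tag{2}$$

**Only second choices are misallocated.** Define
$$b_h=\max\{a_{hg}:x_{ig}^*>0\text{ for some }i\ne h\}\in(0,1].$$
Take $g$ and $i$ attaining this maximum, and use (2) with $q_i=1$ and any $q_h>1$. The maximum in (2) is always at least $1$, so $\Pr[\pi_hb_h\ge q_h]=0$. Thus $\pi_h\le1/b_h$ almost surely. Together with (1), this shows
$$i\ne h,\quad x_{ig}^*X_{hg}>0\ \Longrightarrow\ a_{hg}=b_h\ \text{ and }\ \pi_h=1/b_h.\tag{3}$$

**A circulation.** Let $F_{ih}=\sum_gp_g^*x_{ig}^*X_{hg}$. Since $X\in\mathcal X$, row $i$ and column $i$ both sum to $B_i$. Hence the numbers $f_{ih}=\mathbb EF_{ih}$, for $i\ne h$, form a circulation. Let $f_i$ be its flow through $i$, and put $\psi_i=f_i/B_i$. By (3),
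$$\psi_i\le\Pr[\pi_i=1/b_i],\qquad 1-\mathbb EW=\sum_if_i(1-b_i).$$

If $f_{ih}>0$, some good has $a_{ig}=1$ and $a_{hg}=b_h$. Use (2) with the high offer $q_i=1/b_i$ and the fallback offer $q_h=b_h$. We obtain
$$\frac{\psi_i}{b_i}+(1-\psi_i)b_h\le1.\tag{4}$$

**The loss on a cycle.** Decompose the circulation into directed cycles. On an arc $i\to h$, (4) shows that $b_h=1$ forces $b_i=1$. So a cycle either has all $b_i=1$, and causes no loss, or has all $b_i<1$. In the second case (4) reads
$$\frac1{\psi_i}\ge1+\frac{1-b_i}{b_i(1-b_h)} .$$

Let $\bar b$ be the average of the $b_i$ on the cycle. The product of the last fractions around the cycle is $\prod_i1/b_i$. Applying the AM–GM inequality twice, the average of $1/\psi_i$ is at least $1+1/\bar b$.

Now
$$\max_{0<b\le1}\frac{b(1-b)}{1+b}=3-2\sqrt2 ,$$
attained at $b=\sqrt2-1$. Therefore every cycle satisfies $\sum(1-b_i)\le(3-2\sqrt2)\sum1/\psi_i$. Adding the cycles with their weights,
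$$1-\mathbb EW\le(3-2\sqrt2)\sum_{i:f_i>0}\frac{f_i}{\psi_i}\le3-2\sqrt2 .\qquad∎$$

## 7 Conclusion and Future Works

Competition among small sellers determines what they earn, but it does not determine who receives the goods. With known budgets, buyers have no welfare guarantee. With slightly uncertain budgets they do, and the guarantee is stronger when prices may be personalized and priorities follow them. This compares worst cases, and does not say that personalization helps in every market.

Three questions remain open. Our guarantees apply to exact equilibria, but our inefficient examples are approximate, so exact equilibria might do better. We have not determined the welfare guarantee in the unrestricted regime with uncertain budgets. Finally, our bounds deteriorate with the number of buyers, and do not cover markets in which buyers and sellers multiply at the same speed.

## A Proof of Theorem 1

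All quantities in the theorem are bounded by absolute constants, so we may assume that $\eta$ is below a small absolute constant. Put
$$\zeta=\sqrt{54n\delta\ln(3/\delta)},\qquad\gamma=(\zeta+3n\delta+3\delta)/\beta .$$
Then $\delta,\gamma=O(\eta)$ and $\gamma\le1/2$. A superscript on $S$ or $d$ indicates the pure profile being used.

**Saturating cutoffs.** Call a vector $\tau$ with all $\tau_i\le[3]$ *saturating* for a profile $s$ if every buyer has $\tau_i=[3]$ or $S_i^s(\tau)\ge(1-\gamma)B_i$. The constant vector $[3]$ is saturating. By the monotonicity of $S_i$, the coordinatewise minimum of two saturating vectors is saturating.

Let $r_i(s)\in(0,3]$ be the least rate of $\tau_i$ over saturating vectors. This minimum is attained. Indeed, a cutoff below $[3]$ can be lowered to the last offer it demands without changing any demand, so only finitely many rates matter.

**Concentration.** Draw $s$ and $s'$ independently from the equilibrium. We claim that the following event $\mathcal E$ has probability at least $1-\delta$:
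$$S_i^s(\tau)-S_i^{s'}(\tau)\le\zeta+3n\delta\qquad\text{for all }i\text{ and all }\tau\le[3].$$

Condition on the unordered pairs $\{s_k,s_k'\}$. For each buyer $h$, the quantity $\sum_jp_j^*(d_{hj}^s+d_{hj}^{s'})$ is a nondecreasing function of $\tau_h$ with values in $[0,2]$, and it is determined by these pairs. Group the cutoffs $\tau_h\le[3]$ by the integer part of this quantity divided by $\delta$. There are at most $3/\delta$ groups. Choose one representative from each.

Each $y_{ij}$ is $1$-Lipschitz in each demand, and $p_{ij}\le3p_j^*$ whenever $y_{ij}>0$. Replacing all cutoffs by their representatives therefore changes $S_i^s-S_i^{s'}$ by at most $3n\delta$.

At a vector of representatives, $S_i^s-S_i^{s'}$ is a sum over sellers of independent symmetric terms bounded by $3w_k$. Since $\sum_kw_k^2\le\delta$, Hoeffding's inequality shows that it exceeds $\zeta$ with probability at most $e^{-\zeta^2/(18\delta)}=(\delta/3)^{3n}$. A union bound over at most $n(3/\delta)^n$ cases proves the claim.

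**The deviation.** Seller $k$ privately draws $s'$ and posts the uniform prices
$$q_j=(1-\delta)\max_ir_i(s')v_{ij}$$
with any priorities. This is allowed in every regime. Let $\tau$ be the resulting cutoffs when the rivals play $s_{-k}$.

A buyer with $\tau_i<[3]$ spends at least $B_i$ at $\tau$, and hence also at $\tau\wedge[3]$. At most $3w_k$ of this goes to $k$, so $S_i^s(\tau\wedge[3])\ge B_i-3\delta$. On $\mathcal E$, the vector $\tau\wedge[3]$ is therefore saturating for $s'$. Each $\tau_i$ then has rate at least $r_i(s')$, and every item of $k$ sells out.

Define
$$Q_k=\sum_{j\in J_k}\sum_ip_j^*x_{ij}^*r_i\le3w_k .$$
On $\mathcal E$ the deviation earns at least $(1-\delta)Q_k$, evaluated at $s'$. Since $s$ and $s'$ have the same law, we may now write $r_i=r_i(s)$ and conclude that
$$\mathbb ER_k\ge\mathbb EQ_k-(\varepsilon+6\delta)w_k.\tag{5}$$
Summing over $k$ gives
$$\mathbb E\sum_iB_ir_i\le1+O(\eta).\tag{6}$$

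**Revenues and clearing.** Now let $\tau$ be the cutoffs without a deviation. The vector $\tau\wedge[3]$ is saturating for $s$. Take its minimum with $n$ saturating vectors that attain $r_1,\dots,r_n$. This gives a saturating $\hat\tau\le\tau$ with rates exactly $r_i$.

Let $y=y(\hat\tau)$ and $V_i=\sum_jp_j^*y_{ij}$. In $y$, buyer $i$ pays markups of at most $r_i$. So $V_i\ge(1-\gamma)B_i/r_i$ if $r_i<3$. Since $r(3-r)^2\le4$ on $[0,3]$, every buyer satisfies
$$V_i\ge(1-\gamma)B_i\frac{(3-r_i)^2}4=(1-\gamma)B_i\Big(2-r_i+\frac{(r_i-1)^2}4\Big).\tag{7}$$

Combining (6) and (7) with $\sum_iV_i\le1$ yields
$$\mathbb E\sum_iV_i\ge1-O(\eta),\qquad\mathbb E\sum_iB_i(r_i-1)^2=O(\eta).$$
By Cauchy–Schwarz, $D=\sum_iB_i|r_i-1|$ has expectation $O(\sqrt\eta)$.

Part 2 follows because $\tau\ge\hat\tau$. For part 1, we have $\sum_k|Q_k-w_k|\le D$, so (5) gives $\sum_k(w_k-\mathbb ER_k)^+=O(\sqrt\eta)$. The other direction follows from $\sum_kR_k\le1+\sigma$.

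**Prices.** Suppose that all strategies are natural. Let $P_j(u)$ and $\hat P_j(u)$ be the price functions from the proof of Lemma 1, at $\tau$ and $\hat\tau$ respectively. Then $P\ge\hat P$. Write $\|\phi\|=\sum_j\int_0^1|\phi_j(u)|\,du$, and regard $p^*$ as constant in $u$, so that $\|p^*\|=1$.

By (7) and $\sum_iV_i\le1$,
$$\sum_i(V_i-B_i)^+\le\sum_i(B_i-V_i)^+\le\gamma+D .$$
It follows that
$$\|(\hat P-p^*)^+\|\le\sum_i(r_i-1)^+V_i\le3D+2\gamma .$$

Buyers with $r_i=3$ have total budget at most $D/2$, so $\|\hat P\|\ge1-\gamma-D/2$. Hence
$$\|(p^*-P)^+\|\le\|(p^*-\hat P)^+\|=1-\|\hat P\|+\|(\hat P-p^*)^+\|\le4D+3\gamma .$$
Since $\|P\|\le1+\sigma$, we obtain $\|P-p^*\|\le8D+6\gamma+\sigma$. This proves the first bound in part 3.

Finally, the total unspent money is $t-\|P\|\le\sigma+\|P-p^*\|$. Thus
$$\sum_i|p^*\cdot X_i-B_i|\le2\|P-p^*\|+2\sigma ,$$
which proves the second bound. ∎

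## B Proof of Theorem 2

Set
$$\theta=\min_{i,g}a_{ig},\qquad c_0=\min\{p_g^*x_{ig}^*B_h:\ x_{ig}^*>0,\ h\text{ any buyer}\},$$
$$\xi=\delta\min_kw_k,\qquad\kappa=3\delta/c_0,\qquad\nu=1+2\kappa/\theta .$$
Choose $\delta_0$ so small that $\xi+\kappa<1$, $\nu\le2$, and $\nu a_{ig}\le1$ whenever $a_{ig}<1$.

**Parcels.** A *parcel* has a good $g$, a *home* buyer $i$, a *guest* buyer $h$ (possibly $h=i$), and a *face value*, which will be its total price. For every $(g,i,h)$ with $x_{ig}^*>0$, create

- a *main* parcel of face value $(1-\xi-\kappa)p_g^*x_{ig}^*X_{hg}$, and
- a *link* parcel of face value $\kappa p_g^*x_{ig}^*B_h$.

Discard parcels of face value zero. Since $X\in\mathcal X$, the face values sum to $(1-\xi)p_g^*$ for each good, to $(1-\xi)B_i$ for each home, and to $(1-\xi)B_h$ for each guest.

Call a parcel *tied* if $h\ne i$ and $a_{hg}=1$, and draw an arc $i\to h$ for it. Suppose that these arcs contain a directed cycle, and let $f$ be the smallest face value on it. From each parcel on the cycle, cut off a piece of face value $f$ and make its guest its home. All the totals above are preserved, and the number of tied parcels falls.

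This step also preserves the property that $x_{ig}^*>0$ for the home $i$ and good $g$ of every parcel. Indeed, shifting a small equal value of goods along each arc of the cycle turns $x^*$ into another competitive allocation, and $x^*$ has maximal support.

Repeat until the arcs are acyclic. Then choose $\mu_i\in(1+\kappa/\theta,\nu)$ with $\mu_i>\mu_h$ on every arc $i\to h$.

**Prices and priorities.** A link parcel with $a_{hg}<1$ gets markup $\nu a_{hg}$. Every other parcel gets the markup $\mu_i$ of its home. A parcel with face value $f$ and markup $m$ consists of the quantity $f/(mp_g^*)$ of its good. Its priority order starts with the guest, followed by the home.

The parcels of each good use a total quantity of at most
$$\frac{1-\kappa+\kappa/\theta}{1+\kappa/\theta}<1 .$$
Offer the remaining quantities at positive uniform prices totaling less than $\xi\beta$, with any priorities. Subdivide every item of a good in these same proportions.

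The construction has three properties.

- **(P1)** The rate of a parcel for its home $i$ is at most $\mu_i$.
- **(P2)** Its rate for a guest $h\ne i$ exceeds $\mu_h$.
- **(P3)** Its markup is at most $\nu$.

For (P2), the rate is $\mu_i>\mu_h$ for a tied parcel, $\nu$ for any other link, and $\mu_i/a_{hg}>\nu$ for any other main parcel.

**The outcome.** When all cutoffs are $\infty$, every parcel goes to its guest, and buyer $h$ spends less than $(1-\xi)B_h+\xi\beta\le B_h$. By Lemma 2(a), every stable allocation has these cutoffs, so the stable allocation is unique.

Buyer $h$ receives at least $(1-\xi-\kappa)X_{hg}/\nu$ of good $g$. Since $X$ clears the market, this proves part 1. Seller $k$ earns at least $(1-\xi)w_k$, which proves part 2.

**Deviations.** Let $k$ deviate, and take any stable allocation. If all $\pi_i\le\nu$, then $k$ earns at most $\nu w_k=(1+O(\delta))w_k$. So assume that $\pi_{h_0}>\nu$ for some buyer $h_0$. We show that the rivals sell all their parts of all parcels.

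Let $L=\{i:\pi_i\le\mu_i\}$. Buyers in $L$ spend their whole budgets. Consider a rival item from a parcel whose home is outside $L$. By (P1), the home demands it in full, so it sells out to the guest and the home. By (P2), a guest in $L$ does not demand it. Thus such items sell out, and $L$ buys none of them.

Suppose that some rival item from a parcel does not sell out. Let $g$ be its good and $i\in L$ its home. Buyer $h_0$ does not demand it in full, so (P3) gives $a_{h_0g}<1$.

Since $x_{ig}^*>0$, the link parcel $(g,i,h_0)$ was created. It is not tied, so it was never modified, and its face value is at least $\kappa c_0=3\delta$. Its rate for $h_0$ is $\nu$, so $h_0\notin L$ takes all of its rival items.

Buyers in $L$ can therefore spend only on the other parcels with home in $L$, on the remaining quantities, and on the items of $k$ at rates at most $\nu$. Their total spending is at most
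$$(1-\xi)B(L)-3\delta+\xi\beta+\nu w_k<B(L),$$
a contradiction.

The rivals thus earn at least $(1-\xi)(1-w_k)$. Seller $k$ earns at most $w_k+\xi\le(1+\delta)w_k$, which proves part 3. ∎

**Remark.** Properties (P1)–(P3) survive sufficiently small price reductions. We can use these to make each item's prices strictly decreasing along its priority order, and each buyer's rates distinct. The same proof then gives an $O(\delta)$-equilibrium with natural priorities and no ties at all.

## C Missing Proofs in Section 6

One construction gives the tightness claims of both Theorem 3 and Theorem 4. Fix
$$1=\alpha_0>\alpha_1>\dots>\alpha_{n-1}>0,\qquad1=\varphi_0>\varphi_1>\dots>\varphi_{n-1}>\varphi_n=0 .$$

**The market.** There are $n$ buyers with budgets $1/n$, and $n$ goods. Buyer $i$ is at *distance* $\ell\in\{0,\dots,n-1\}$ from good $i+\ell \pmod n$ and values it at $\alpha_\ell/n$. Each competitive price is $1/n$.

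Each of $K$ sellers owns $1/K$ of every good, so $\delta=1/K$. Let $\sigma=K^{-1/2}$ and $K\to\infty$. Tie-breaking and selection are arbitrary.

**The profile.** Put
$$T_0=1-\sigma,\qquad T_\ell=1+\sigma(1-\varphi_\ell)\ \ (1\le\ell<n),\qquad T_n=1+2\sigma ,$$
$$\mu=T_0+\sum_{\ell=0}^{n-1}\frac{(T_{\ell+1}-T_\ell)\alpha_\ell}{1+\sigma}=1+O(\sigma),\qquad z_\ell=\frac{(1+\sigma)\mu}{\alpha_\ell}.$$

Each seller cuts each holding into $n+1$ items with uniform prices. The *bulk* is a fraction $T_0/\mu$ and has markup $\mu$. For $0\le\ell<n$, *reserve* $\ell$ is a fraction $(T_{\ell+1}-T_\ell)/z_\ell$ and has markup $z_\ell$. These fractions sum to $1$, and the reserves make up $O(\sigma)$ of the supply. Every item gives higher priority to buyers at greater distance.

At a common cutoff $[z]$, exactly the items of markup at most $z$ are sold. By cyclic symmetry, each buyer pays $1/n$ of their total price. The same is true if one seller's items are omitted.

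**The outcome.** At the common cutoff $[\mu/\alpha_\ell]$, each buyer spends at most $T_\ell/n$. If $t>T_\ell$, Lemma 2(a) shows that all cutoffs are at least $[\mu/\alpha_\ell]$. The bulk then sells out to buyers at distance at least $\ell$. This event has probability $\varphi_\ell$. Hence every seller earns at least $(1-\sigma)w_k$, and
$$\mathbb EW\le\sum_{\ell=0}^{n-1}(\varphi_\ell-\varphi_{\ell+1})\alpha_\ell+O(\sigma).\tag{8}$$

**Cutoffs after a deviation.** At the common cutoff $[z_\ell]$, we have $S_i^{-k}=(1-\delta)T_{\ell+1}/n$. By Lemma 2(b), all rates are at most $z_\ell$ whenever $t<(1-\delta)T_{\ell+1}$, whatever $k$ does. For large $K$, it follows that
$$\max_i\pi_i\le z_{n-1}\ \text{ always},\qquad\Pr\big[\max_i\pi_i>z_{\ell-1}\big]\le\varphi_\ell+2\delta/\sigma\quad(1\le\ell<n).\tag{9}$$

*Tightness in Theorem 3.* Choose $\alpha_\ell=\varphi_\ell=1-\ell/n$. An item with uniform markup $q$ sells only if some $\pi_i\ge q$. By (9), its expected revenue per unit of competitive value is

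- at most $z_0$ if $q\le z_0$;
- at most $z_\ell(\varphi_\ell+2\delta/\sigma)$ if $z_{\ell-1}<q\le z_\ell$;
- zero if $q>z_{n-1}$.

All these bounds are at most $1+o(1)$, so the profile is an $o(1)$-equilibrium of the uniform regime. By (8), $\limsup\mathbb EW\le(n+1)/(2n)$. ∎

*Tightness in Theorem 4.* Choose $n=2$, $\alpha_1=b=\sqrt2-1$ and $\varphi_1=b/(1+b)$. This is Example 1 with $\theta=b$, and $z_1=z_0/b$.

Consider an item of a deviator, and let $q$ be its markup for the buyer at distance $0$. The other buyer pays a markup of at most $b$ times its own cutoff rate.

If $q\le z_0$, no sale has a markup above $\max\{z_0,bz_1\}=z_0$. If $q>z_0$, then on the event that both rates are at most $z_0$, only the other buyer purchases, at a markup of at most $bz_0$. Off this event the markup is at most $z_1$. By (9), the expected revenue per unit of competitive value is then at most
$$z_0\Big((1-\varphi_1)b+\frac{\varphi_1}b\Big)+o(1)=1+o(1).$$

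The profile is therefore an $o(1)$-equilibrium of the natural regime. By (8),
$$\limsup\mathbb EW\le1-\frac{b(1-b)}{1+b}=2\sqrt2-2 ,$$
which matches the guarantee of Theorem 4. ∎
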